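# Tight sample bounds for learning mixtures of uniform distributions over rectangles in fixed dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Chang gave a multiple pass streaming algorithm that learns, to $L^1$ error $\epsilon$, a mixture of $k$ uniform distributions over possibly overlapping axis-aligned rectangles in $[0,1]^d$, when the density is at most $w$. We determine the shortest stream from which any algorithm can do this with probability $2/3$. For every fixed $d\ge2$, all $k\ge 2$, all $2\le w\le\infty$ and all $\epsilon$ below an absolute constant, the optimal number of samples is

$$\Theta\left(\frac{k}{\epsilon^2}\,\log\min\left\{k,\ \frac w\epsilon,\ \frac{\log k}{\epsilon}\right\}\right).$$

The rate $k/\epsilon^2$, which is correct on the line and is suggested by counting parameters, therefore fails already in the plane. The lower bound holds regardless of passes and memory. The matching estimators are not restricted in time or memory.

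## 1 Introduction

A streaming algorithm for a statistical problem uses three resources: passes, memory and data. The first two can often be exchanged for one another. Neither can make up for a stream that is too short to identify its source.

We study this third resource in a problem of Chang [6], which extends work of Chang and Kannan [7]. The source is a **mixture of $k$ uniform distributions over axis-aligned rectangles** in $[0,1]^d$. The rectangles may overlap, and the density $F$ is bounded by a known number $w$. Independent samples from $F$ arrive in arbitrary order, and the learner must output a function $G$ with $\int|F-G|\le\epsilon$.

Chang's algorithm uses $2\ell+2$ passes and $\tilde O(k^2d^4\epsilon^{-2/\ell}+(4k)^d)$ memory. Its guarantee requires a stream whose length grows at least like $(kdw/\epsilon)^{4d}$. If memory is unrestricted, general methods show that $\tilde O(kd/\epsilon^2)$ samples suffice, and on the line the answer is $\Theta(k/\epsilon^2)$. In fixed dimension a mixture has $O(k)$ parameters, so one might expect the logarithms in the upper bound to be removable. We show that they are not, and we find their exact form.

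### 1.1 Our results

Let $N(k,d,w,\epsilon)$ be the least number of samples from which some estimator achieves error $\epsilon$ with probability $2/3$. The value $w=\infty$ means that no density bound is assumed. Our main result (Theorem 5) is that for fixed $d\ge2$, and all $k\ge2$, $w\ge2$ and $\epsilon\le\epsilon_0$,

$$N(k,d,w,\epsilon)=\Theta_d\left(\frac{k}{\epsilon^2}\,\log\min\left\{k,\ \frac w\epsilon,\ \frac{\log k}{\epsilon}\right\}\right).$$

Here $\epsilon_0$ is an absolute constant. The proofs have two further consequences.

- **Growing dimension** (Corollary 6). Suppose that $k$ is large, $2\le d\le\sqrt{\log k}$ and $1/\log k\le\epsilon\le1/300$. Then $N(k,d,\infty,\epsilon)=\Theta(kd\log\log k/\epsilon^2)$, with absolute constants.
- **Least possible memory** (Corollary 7). For fixed $d$, finite $w\ge 2$ and $\epsilon\le\epsilon_0$, no number of passes brings the memory below $\Omega(k\log(w/\epsilon))$ bits. With unlimited passes and computation, this is attained on sufficiently long streams, up to the space needed to count the samples.

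#### 1.1.1 Discussion of results

Each term of the minimum governs a different range. For fixed $d\ge 2$ the theorem gives:

| Density bound $w\ge2$ | Error $\epsilon\le\epsilon_0$ | Order of $N$ |
|---|---|---|
| constant | constant | $k$ |
| at least $\log k$ | constant | $k\log\log k$ |
| constant | at least $1/k$ | $k\log(1/\epsilon)/\epsilon^2$ |
| arbitrary | at most $1/k$ | $k\log k/\epsilon^2$ |

The density bound enters [6] as a technical assumption, and the theorem says what it is worth. At constant error it can save a factor of $\log\log k$ in samples. It stops helping once $w\ge\log k$.

These results concern information, not computation. Our estimators use exhaustive search, and we do not claim that the optimal sample size and the optimal memory can be achieved together. We have not optimized constants. The exact dependence on $d$ outside the range of Corollary 6 remains open.

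### 1.2 Overview of methods

The lower bound combines two constructions.

The factor $\log\min\{k,1/\epsilon\}$ comes from low-discrepancy point sets. Take $m$ points in the unit square, and add up the indicators of the $m$ rectangles that join them to the upper right corner. We choose the points to form a binary net, of which there are $2^{\Theta(m\log m)}$. Most of the resulting functions lie within $L^2$ distance $O(\sqrt{\log m})$ of a common center. We show that $2^{\Omega(m\log m)}$ of them are also at mutual $L^1$ distance $\Omega(\sqrt{\log m})$. Each rectangle thus carries $\log m$ bits, all at a single scale of error.

The factor $\log\min\{w,\log k\}$ comes from aspect ratios. A rectangle of area $1/k$ has about $\log k$ essentially different shapes, and the learner must identify a shape for each rectangle.

The upper bound is the best of three estimates. The term $\log k$ is a routine VC bound. For the term $(\log k)/\epsilon$, we show that one sample from a rectangle, together with nearest-neighbor distances along each axis, narrows each side down to a short list. For the term $w/\epsilon$, we show that a bounded density limits how deeply rectangles can overlap. A counting argument then shows that few arrangements of shapes obey this limit.

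#### 1.2.1 Comparison to the problem in $\mathbb R$

On the line, $k$ intervals create $O(k)$ pieces, so overlap adds essentially nothing. Both of our constructions need a second dimension. The first stores information in the matching between horizontal and vertical edges. The second uses rectangles of equal area and different shapes.

### 1.3 Related work

Streaming algorithms for these mixtures appear in [6, 7, 12]. The rate $\Theta(k/\epsilon^2)$ on the line follows from results on piecewise constant densities [5]. We know of no earlier lower bound above $k/\epsilon^2$ for our problem in any fixed dimension.

Sample compression, as developed by Ashtiani *et al.* [2], gives the upper bound $\tilde O(kd/\epsilon^2)$. Boushehrian and Najafi [4] apply it to mixtures of rectangles. Section 5 follows the same plan of listing candidates and selecting one, but uses a shorter description of each rectangle. For disjoint rectangles, Diakonikolas, Li and Schmidt [10] give an efficient learner that uses $\tilde O_d(k/\epsilon^2)$ samples.

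The many shapes of dyadic rectangles are known to produce logarithms in other problems. Diakonikolas, Kane and Peebles [9] use them in lower bounds for testing histograms. Kim, Kur and Guntuboyina [15] use them for mixtures of anchored rectangles with no bound on the number of components. A double logarithm also occurs in the size of $\epsilon$-nets for rectangles [1, 17].

We borrow several tools. The description of binary nets by free signs is due to Bilyk and Feldheim [3], who attribute the count of these nets to Xiao. Our separation argument adapts the Haar function method of Roth [19] and the $L^1$ test function of Halász [13]. Section 6 uses the maximum degree argument of Kleitman and Winston [16], Mirsky's coloring of a partial order by height, and Maurey's sampling argument [18].

### 1.4 Problem setup

**Definition 1 (box, mixture)** A *box* is a product of $d$ half-open intervals $[a_i,b_i)$ of positive length. Write $U_B=\mathbf 1_B/\mathrm{vol}(B)$. The class $\mathcal M(k,d,w)$ consists of the probability densities $F=\sum_{j=1}^k\pi_jU_{B_j}$ with $\pi_j\ge0$, $B_j\subseteq[0,1)^d$ and $F\le w$.

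In the definition of $N(k,d,w,\epsilon)$, the estimator must succeed for every $F\in\mathcal M(k,d,w)$. It may be randomized and may output any integrable function. The order of the stream is irrelevant to $N$, since an estimator can store the samples and shuffle them.

**Definition 2 (dyadic box, shape)** A *dyadic box* of *shape* $r\in\mathbb Z_{\ge0}^d$ is a box $\prod_i[z_i2^{-r_i},(z_i+1)2^{-r_i})\subseteq[0,1)^d$ with integers $z_i$.

The dyadic boxes of any one shape partition the cube. Comparing sides in the coordinate where two shapes differ most gives the following.

**Property 1** *Two dyadic boxes of the same volume $v$ and of shapes $r,r'$ intersect in volume at most $2^{-\|r-r'\|_\infty}v$.*

We write $\log$ for the logarithm to base 2. Constants are absolute unless they carry a subscript $d$.

## 2 Main theorem

We state the component bounds here and derive our results from them. Their proofs follow in Sections 3 to 6.

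### 2.1 Preliminaries

#### 2.1.1 Two facts from statistics

**Fact 1 (minimum distance estimate [8, Chapters 3, 4 and 6])** *Let $\mathcal G$ be a class of densities such that the sets $\{G>G'\}$, for $G,G'\in\mathcal G$, have VC dimension at most $V\ge1$. From $n$ samples of any density $F$, one can choose $\hat G\in\mathcal G$ with*
$$\mathbb E\|F-\hat G\|_1\le3\inf_{G\in\mathcal G}\|F-G\|_1+O(\sqrt{V/n}).$$
*For a finite class one may take $V=1+2\log|\mathcal G|$.*

**Fact 2 (Fano's inequality [20, Chapter 2])** *Let $F_1,\dots,F_M$ be densities at pairwise $L^1$ distance greater than $2\epsilon$. Suppose that a density $F_0$ satisfies $\int(F_i-F_0)^2/F_0\le\kappa$ for all $i$. If an estimator learns each $F_i$ to error $\epsilon$ with probability $2/3$ from $n$ samples, then*
$$n\kappa\ge\tfrac23\ln M-\ln2.$$

#### 2.1.2 The component bounds

Let $\epsilon_0=2^{-44}$, and let $k_0$ be a sufficiently large absolute constant.

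**Theorem 1** *If $d\ge2$, $k\ge k_0$ and $\epsilon\le\epsilon_0$, then*
$$N(k,d,2,\epsilon)=\Omega\big(k\epsilon^{-2}\log\min\{k,1/\epsilon\}\big).$$

**Theorem 2** *Let $k\ge k_0$, $L=\lfloor\log k\rfloor$, $2\le d\le\sqrt L$ and $\epsilon\le1/300$. For every integer $q$ with $2\le q\le L^{(d-1)/5}$, and every $d'\ge d$,*
$$N(k,d',q,\epsilon)=\Omega(k\epsilon^{-2}\log q).$$

**Theorem 3** *If $d\ge1$, $k\ge2$ and $\epsilon\le1/2$, then*
$$N(k,d,\infty,\epsilon)=O\left(\frac{kd}{\epsilon^2}\log\frac{d\log k}{\epsilon}\right).$$

**Theorem 4** *Let $d,k\ge1$, $2\le w<\infty$ and $\epsilon\le1/2$. There is a set $\mathcal G\subseteq\mathcal M(k,d,w)$ with $\log|\mathcal G|=O_d(k\log(w/\epsilon))$ such that every member of $\mathcal M(k,d,w)$ is within $L^1$ distance $\epsilon$ of $\mathcal G$.*

We also need a standard calculation, which is given in Appendix A.

**Property 2** *For $k\ge2$, the sets $\{G>G'\}$ with $G,G'\in\mathcal M(k,d,\infty)$ have VC dimension $O(kd\log k)$.*

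### 2.2 The optimal number of samples

**Theorem 5** *For all $d\ge2$, $k\ge2$, $2\le w\le\infty$ and $0<\epsilon\le\epsilon_0$,*
$$N(k,d,w,\epsilon)=\Theta_d\left(\frac{k}{\epsilon^2}\,\log\min\left\{k,\ \frac w\epsilon,\ \frac{\log k}{\epsilon}\right\}\right).$$

**Proof:** By Markov's inequality, expected error $\epsilon/3$ is enough for the upper bound. Fact 1 and Property 2 give the first term of the minimum. For finite $w$, Fact 1 applied to the cover of Theorem 4 at radius $\epsilon/18$ gives the second. Theorem 3 gives the third.

For the lower bound, first let $k\ge k_0$. Apply Theorem 2 to the plane, with $q=\lfloor\min\{w,L^{1/5}\}\rfloor$. In every dimension at least 2, this gives
$$N=\Omega(k\epsilon^{-2}\log\min\{w,\log k\}).$$
Average this bound with that of Theorem 1. The result follows because
$$\min\{k,1/\epsilon\}\cdot\min\{w,\log k\}\ge\min\{k,\ w/\epsilon,\ (\log k)/\epsilon\}.$$

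For $2\le k<k_0$, we only need $N=\Omega(\epsilon^{-2})$. Take the two densities that equal $1+2\epsilon$ on one half of the cube and $1-2\epsilon$ on the other. Their $L^1$ distance is $4\epsilon$ and their Kullback–Leibler divergence is $O(\epsilon^2)$. Pinsker's inequality gives the bound. $\square$

**Corollary 6** *If $k\ge k_0$, $2\le d\le\sqrt{\log k}$ and $1/\log k\le\epsilon\le1/300$, then*
$$N(k,d,\infty,\epsilon)=\Theta(kd\log\log k/\epsilon^2).$$

**Proof:** Use Theorem 2 with $q=\lfloor L^{(d-1)/5}\rfloor$, and Theorem 3. $\square$

In the next statement, memory means the number of bits kept between consecutive elements of the stream. Computation is unrestricted. The output is determined by the final memory contents and the algorithm's random bits.

**Corollary 7** *Let $d,k\ge1$, $2\le w<\infty$ and $\epsilon\le\epsilon_0$. Learning $\mathcal M(k,d,w)$ to error $\epsilon$ with probability $2/3$ requires $\Omega(k\log(w/\epsilon))$ bits of memory, for any stream length and any number of passes. With unlimited passes over a stream $X$ of length at least $C_d\,k\epsilon^{-2}\log(w/\epsilon)$, memory $O_d(k\log(w/\epsilon)+\log|X|)$ suffices.*

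**Proof:** For the lower bound we use densities that depend only on the first coordinate. Divide $[0,1)$ into $k$ equal parts. In each part place an interval of length $1/(wk)$ and weight $1/k$. It may occupy any of $b=\lfloor(w-1)/(8\epsilon)\rfloor$ positions, spaced $8\epsilon/(wk)$ apart.

A greedy choice gives at least $b^k/(2^kb^{k/2})=(b/4)^{k/2}$ placements, any two of which differ in at least $k/2$ parts. Each such part contributes at least $16\epsilon/k$ to the $L^1$ distance, so no output is accurate for two of these placements. Once its random bits are fixed, an algorithm with $S$ bits of memory has at most $2^S$ outputs. Hence $2^S\ge\frac23(b/4)^{k/2}$.

For the upper bound, take the cover $\mathcal G$ of Theorem 4 at radius $\epsilon/18$. The estimate of Fact 1 minimizes, over $G\in\mathcal G$, the largest difference between the $G$-mass and the empirical mass of a set $\{G'>G''\}$ with $G',G''\in\mathcal G$. It can be found with one pass per triple $(G,G',G'')$, keeping a constant number of indices and counters. $\square$

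## 3 A lower bound from binary nets

We prove Theorem 1. It is enough to work in the plane, since adding uniform coordinates preserves the hypotheses of Fact 2.

### 3.1 The construction

Fix $m=2^s$ with $s\ge4$.

**Definition 3 (cell, switch, quarter)** For $0\le i\le s$, a *stage $i$ cell* is a dyadic rectangle of width $2^{-i}$ and height $2^{i-s}$. For $0\le i<s$, a *stage $i$ switch* is a dyadic rectangle of width $2^{-i}$ and height $2^{i+1-s}$. Halving a stage $i$ switch in both directions gives four *stage $i$ quarters*.

There are $n=sm/2$ switches, each of area $2/m$. The lower and upper halves of a stage $i$ switch are stage $i$ cells. Its left and right halves are stage $i+1$ cells.

A *setting* $\sigma\in\{\pm1\}^n$ gives a sign to each switch. The sign $+1$ joins the lower half to the left half and the upper half to the right half. The sign $-1$ joins them the other way.

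These links form $m$ paths $C_0,\dots,C_s$, and each cell lies on exactly one path. Along a path, the horizontal sides shrink and the vertical sides grow. Hence the square $C_0\cap C_s$ lies in every cell of the path. Let $P_\sigma$ be the set of centers of these $m$ squares. It has three properties.

1. Every cell contains exactly one point of $P_\sigma$. In particular, each coordinate takes each value $(j+\frac12)/m$, for $0\le j<m$, exactly once.
2. Every switch contains two points. They lie in opposite quarters, on the diagonal selected by its sign.
3. Reversing one sign exchanges the continuations of two paths. It therefore exchanges the first coordinates of the two points in that switch, and moves no other point.

Define
$$f_\sigma(x)=\sum_{p\in P_\sigma}\mathbf 1[x_1\ge p_1]\,\mathbf 1[x_2\ge p_2]-c_\sigma,$$
where $c_\sigma\in[0,m]$ is chosen so that $\int f_\sigma=0$. Then $|f_\sigma|\le m$. Let $\bar f$ be the average of $f_\sigma$ over all settings. Call $\sigma$ *central* if $\|f_\sigma-\bar f\|_2^2\le s/2$.

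**Lemma 8** *At least half of all settings are central.*

**Proof:** Let $p,p'$ be the points in a switch. Reversing its sign changes $f_\sigma+c_\sigma$ by
$$\pm\big(\mathbf 1[x_1\ge p_1]-\mathbf 1[x_1\ge p'_1]\big)\big(\mathbf 1[x_2\ge p_2]-\mathbf 1[x_2\ge p'_2]\big).$$
This function vanishes outside the switch and has absolute value at most 1. Its squared $L^2$ norm is therefore at most $2/m$. Subtracting its mean cannot increase this norm, so the same bound holds for the change in $f_\sigma$.

The Efron–Stein inequality [11] for uniform signs says that
$$\operatorname{Var}g(\sigma)\le\tfrac14\sum_j\mathbb E\big(g(\sigma)-g(\sigma^j)\big)^2,$$
where $\sigma^j$ is $\sigma$ with sign $j$ reversed. Apply it to $f_\sigma(x)$ and integrate over $x$. This gives
$$\mathbb E\|f_\sigma-\bar f\|_2^2\le\frac14\cdot n\cdot\frac2m=\frac s4.$$
Markov's inequality completes the proof. $\square$

### 3.2 Separating two settings

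**Lemma 9** *If $\sigma$ and $\sigma'$ differ on at least $n/4$ switches, then $\|f_\sigma-f_{\sigma'}\|_1\ge2^{-34}\sqrt s$.*

**Proof:** Put $g=f_\sigma-f_{\sigma'}$. For a dyadic interval $I$, let $h_I$ be $-1$ on its left half, $+1$ on its right half and 0 elsewhere. Let $\tau_I(t)=\int_t^1h_I$. For $t\in I$, this is the distance from $t$ to the nearer endpoint of $I$, and otherwise it is 0. For $Q=I\times J$, put $h_Q(x)=h_I(x_1)h_J(x_2)$. Then
$$\langle f_\sigma,h_Q\rangle=\sum_{p\in P_\sigma\cap Q}\tau_I(p_1)\tau_J(p_2).\tag{1}$$

For $0\le i<s$, let $r_i=\sum_Q\pm h_Q$, summed over the stage $i$ quarters. Choose the signs so that $\langle g,r_i\rangle=\sum_Q|\langle g,h_Q\rangle|$. Each $r_i$ takes only the values $\pm1$.

**Claim 1** $\ \sum_i\langle g,r_i\rangle\ge2^{-16}s$.

**Proof:** Consider the $sm$ pairs $(p,i)$ with $p\in P_\sigma$ and $0\le i<s$. Let $Q=I\times J$ be the stage $i$ quarter containing $p$. For at least $sm/4$ pairs, the switch containing $Q$ has different signs in $\sigma$ and $\sigma'$. In that case $Q$ contains only the point $p$ of $P_\sigma$, and no point of $P_{\sigma'}$.

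Discard a pair if $\tau_I(p_1)<|I|/64$ or $\tau_J(p_2)<|J|/64$. The interval $I$ contains $t=m|I|\ge1$ of the values $(j+\frac12)/m$. For any $y\ge0$, at most $2y$ integers $j\ge0$ satisfy $j+\frac12<y$. So at most $t/16$ of these values are closer than $|I|/64$ to an end of $I$. The same holds for $J$. We therefore discard at most $sm/8$ pairs.

At least $sm/8$ pairs with differing signs remain. By (1), each contributes at least $\mathrm{vol}(Q)/64^2=2^{-13}/m$ to the sum. $\square$

**Claim 2** *If $S\subseteq\{0,\dots,s-1\}$ has least element $i$ and greatest element $j>i$, then*
$$\Big|\Big\langle g,\prod_{l\in S}r_l\Big\rangle\Big|\le2^{i-j}/4.$$

**Proof:** Partition the square into dyadic rectangles $Q$ of width $2^{-j-1}$ and height $2^{i-s}$. On each $Q$, only the factor $r_j$ varies horizontally, and only the factor $r_i$ varies vertically. The product is thus $\pm h_Q$ on $Q$. By (1), each of the $2m$ points of the two settings contributes at most $\mathrm{vol}(Q)/4=2^{i-j}/(8m)$. $\square$

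Let $a=2^{-16}/\sqrt s$, and take Halász's test function
$$\Psi=\operatorname{Im}\prod_{i=0}^{s-1}\big(1+\sqrt{-1}\,a\,r_i\big).$$
It satisfies $|\Psi|\le(1+a^2)^{s/2}\le2$.

Expand the product. By Claim 1, the linear terms contribute at least $2^{-32}\sqrt s$ to $\langle g,\Psi\rangle$. Group the higher terms by their least index and by the gap $u=j-i$. By Claim 2, their total contribution has absolute value at most
$$s\sum_{u\ge1}a^2(1+a)^{u-1}\frac{2^{-u}}4\le\frac{sa^2}2=2^{-33}.$$
Thus $\langle g,\Psi\rangle\ge2^{-33}\sqrt s$, and the lemma follows. $\square$

**Proof of Theorem 1:** Let $m=2^s$ be the largest power of two that is at most $\min\{k/2,\ 2^{-40}/\epsilon\}$. Then $s\ge4$, and $\log\min\{k,1/\epsilon\}\le s+41=O(s)$. Put
$$T=\lfloor k/(2m)\rfloor,\qquad\lambda=2^{39}\epsilon/\sqrt s.$$
We have $Tm\ge k/4$ and $\lambda m\le1/2$.

Cut the square into $T$ equal vertical strips, and identify each with the unit square by a horizontal rescaling. Given central settings $\sigma_1,\dots,\sigma_T$, let $F$ equal $1+\lambda f_{\sigma_t}$ on strip $t$.

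This is a density with values in $[1/2,3/2]$. On strip $t$ it is the constant $1-\lambda c_{\sigma_t}>0$ plus $m$ rectangle indicators with coefficient $\lambda$. It therefore has at most $T(m+1)\le k$ components.

Let $F_0$ equal $1+\lambda\bar f$ on each strip. Then $F_0$ is a density with $F_0\ge1/2$, so
$$\int\frac{(F-F_0)^2}{F_0}\le2\lambda^2\cdot\frac s2=O(\epsilon^2).$$

By Lemma 8, there are at least $2^{Tn-T}$ tuples of central settings. A Hamming ball of radius $Tn/3$ contains at most $2^{Tn}e^{-Tn/18}$ tuples. Since $n\ge32$, a greedy choice gives at least $e^{Tn/36}$ central tuples at pairwise Hamming distance greater than $Tn/3$.

Any two of these tuples differ on at least $n/4$ switches in each of at least $T/12$ strips. By Lemma 9, their densities are at distance at least
$$\lambda\cdot2^{-34}\sqrt s/12>2\epsilon.$$
Finally, $Tn\ge ks/8$. Fact 2 gives the lower bound $\Omega(ks/\epsilon^2)$. $\square$

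## 4 A lower bound from boxes of many shapes

We prove Theorem 2. As before, we may add uniform coordinates, so we take $d'=d$. Put
$$v=2^{-L},\qquad K=2^{L-4},\qquad\Delta=\lceil L^{1/4}\rceil.$$

Consider the shapes in which $r_1,\dots,r_{d-1}$ are multiples of $\Delta$ in $[0,L/d]$, and $r_d=L-\sum_{i<d}r_i$. For large $L$ there are at least $(L/(d\Delta))^{d-1}\ge L^{(d-1)/5}$ of them. Choose $q$ of these shapes, and let $\mathcal D$ be the set of all dyadic boxes that have one of them.

Then $|\mathcal D|=16qK$. By Property 1, distinct members of $\mathcal D$ intersect in volume at most $2^{-\Delta}v$.

**Definition 4 (spread set)** A set $A\subseteq\mathcal D$ of $K$ boxes is *spread* if, for every $B\in\mathcal D$,
$$\sum_{B'\in A\setminus\{B\}}\mathrm{vol}(B\cap B')\le v/4.$$

**Lemma 10** *At least half of the $K$-element subsets of $\mathcal D$ are spread.*

**Proof:** Fix $B$. Put $y(B)=0$, and put $y(B')=2^\Delta\mathrm{vol}(B\cap B')/v\in[0,1]$ for $B'\ne B$. The boxes of each shape partition the cube, so $\sum_{B'}y(B')\le2^\Delta q$. For a uniformly random $A$, the sum $Y=\sum_{B'\in A}y(B')$ therefore has mean at most $2^\Delta/16$.

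Exponential moments under sampling without replacement are at most those under sampling with replacement [14, Theorem 4]. Hence $\mathbb Ee^Y\le\exp((e-1)2^\Delta/16)$, and
$$\Pr[Y>2^\Delta/4]\le\exp(-2^\Delta/8).$$
There are at most $L^{\sqrt L}2^L$ choices of $B$. A union bound proves the lemma for large $L$. $\square$

**Proof of Theorem 2:** For a spread set $A$, let $f_A=\sum_{B\in A}\mathbf 1_B$. Then
$$\int f_A=\frac1{16},\qquad\int f_A^2\le\frac5{64},\qquad f_A\le q.$$
Define $F_A=1-9\epsilon+144\epsilon f_A$. This density has $K+1\le k$ components and is at most $1+q/2\le q$. It also satisfies $\int(F_A-1)^2=O(\epsilon^2)$.

Suppose that $A$ and $A'$ are spread and $B\in A\setminus A'$. At least half of $B$ lies outside every other box of $A\cup A'$. On that part, $f_A-f_{A'}=1$. These parts are disjoint for different $B$. So if $|A\setminus A'|>K/2$, then
$$\|F_A-F_{A'}\|_1\ge144\epsilon\cdot\frac K2\cdot\frac v2>2\epsilon.$$

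By Lemma 10, there are at least $\frac12(16q)^K$ spread sets. For a given $A$, the number of sets $A'$ with $|A\setminus A'|\le K/2$ is at most
$$2^K\binom{16qK}{K/2}\le(128eq)^{K/2}.$$
A greedy choice gives at least $\frac12(2q/e)^{K/2}$ densities at pairwise distance greater than $2\epsilon$. Since $q\ge2$ and $K\ge k/32$, the logarithm of this number is $\Omega(k\log q)$. Apply Fact 2 with $F_0=1$. $\square$

## 5 An algorithm that needs no density bound

We prove Theorem 3. Describing a box by several sample points costs order $\log k$ bits, because one must say which points belong together. We use a single point per box. An unordered set of $k$ points from a sample of size $O(k/\epsilon)$ costs only $O(\log(1/\epsilon))$ bits per point. The remaining task is to describe the side lengths cheaply.

Put $\eta=\epsilon/66$, $n=\lceil k/\eta\rceil$ and $D=\lceil4d/\eta\rceil$.

**Algorithm ListAndSelect**

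1. Draw independent samples $X$ and $Y$, each of size $n$.
2. For each $x\in X$, each coordinate $i$ and each integer $0\le t\le\log n$, let $\rho$ be the $2^t$-th smallest of the distances $|y_i-x_i|$, $y\in Y$. Form the grid $\{x_i+z\rho/D: z\in\mathbb Z,\ |z|\le D^2\}$. Every interval with distinct endpoints in this grid is a *candidate $i$th side* for $x$.
3. A *candidate box* is a product of candidate sides for the same point $x$. Let $\mathcal G$ consist of all mixtures of $k$ candidate boxes whose weights are multiples of $1/n$.
4. Apply Fact 1 to $\mathcal G$, using fresh samples.

**Lemma 11** *Condition on the component from which each sample was drawn. Suppose that the component with box $B$ occurs in both $X$ and $Y$. With probability at least $1-\eta$, some candidate box $B'$ satisfies $\|U_B-U_{B'}\|_1\le2\eta$.*

**Proof:** Fix $Y$. Let $x$ be the first point of $X$ from this component. It is uniform in $B$.

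Let $[\alpha,\alpha+\ell)$ be the $i$th side of $B$. Let $b\ge1$ be the number of $y\in Y$ with $y_i\in[\alpha-\ell,\alpha+2\ell]$. Choose $t$ with $b/2<2^t\le b$, and consider the corresponding $\rho$.

All $b$ of these coordinates are within $2\ell$ of $x_i$, so $\rho\le2\ell$. The expected number of $y\in Y$ with $|y_i-x_i|\le\ell/D$ is at most $2b/D$. By Markov's inequality, $\Pr[\rho\le\ell/D]\le4/D$.

Thus, with probability at least $1-\eta$, we have $\ell/D<\rho\le2\ell$ in every coordinate. In that case each grid extends at least $\ell$ to both sides of $x_i$, and its spacing is at most $2\ell/D$. Rounding $B$ outward gives a candidate box $B'\supseteq B$ with
$$\mathrm{vol}(B)/\mathrm{vol}(B')\ge(1+4/D)^{-d}\ge1-\eta.$$
The lemma follows because $\|U_B-U_{B'}\|_1=2\big(1-\mathrm{vol}(B)/\mathrm{vol}(B')\big)$. $\square$

**Proof of Theorem 3:** The expected total weight of the components missing from $X$ or from $Y$ is at most
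$$2\sum_j\pi_je^{-n\pi_j}\le\frac{2k}{en}\le\eta.$$
Among the other components, the expected weight of those for which the conclusion of Lemma 11 fails is also at most $\eta$.

Replace the components of these two kinds by arbitrary candidate boxes, and replace the rest as in the lemma. Then round the weights to multiples of $1/n$, preserving their sum. The rounding costs at most $k/n\le\eta$. Altogether,
$$\mathbb E\min_{G\in\mathcal G}\|F-G\|_1\le4\eta+2\eta+\eta=7\eta.$$

The number of candidate boxes is
$$M\le n\big((1+\log n)(2D^2+1)^2\big)^d.$$
A member of $\mathcal G$ is specified by a multiset of $k$ boxes and a weight vector. Since $n/k\le2/\eta$,
$$\log|\mathcal G|\le\log\binom{M+k}k+\log\binom{n+k}k=O\left(kd\log\frac{d\log k}\epsilon\right).$$

With $O((1+\log|\mathcal G|)/\eta^2)$ fresh samples, Fact 1 gives expected error at most $22\eta=\epsilon/3$. Markov's inequality completes the proof. $\square$

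## 6 Covering the mixtures of bounded density

We prove Theorem 4. We first count families of dyadic boxes that have equal volume and limited overlap. We then describe an arbitrary mixture by such families.

### 6.1 Counting families of small depth

Let $\mathcal D_n$ be the set of dyadic boxes of volume $v=2^{-n}$. The *depth* of a family of boxes is the largest number of its members that share a point.

**Lemma 12** *There is a constant $u_0=u_0(d)\ge2$ with the following property. If $\mathcal C\subseteq\mathcal D_n$ has $u2^n$ members and $u\ge u_0$, then some member of $\mathcal C$ meets at least $u^4$ others.*

**Proof:** By the Cauchy–Schwarz inequality,
$$\sum_{B,B'\in\mathcal C}\mathrm{vol}(B\cap B')=\int\Big(\sum_{B\in\mathcal C}\mathbf 1_B\Big)^2\ge u^2.$$
Hence some $B$ satisfies $\sum_{B'\in\mathcal C}\mathrm{vol}(B\cap B')\ge uv$.

Let $j=\lfloor((u/2)^{1/d}-1)/2\rfloor$. At most $(2j+1)^d\le u/2$ shapes lie within $\ell_\infty$ distance $j$ of the shape of $B$. Each shape contributes at most $v$ to the sum. The boxes of all other shapes therefore contribute at least $uv/2$.

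By Property 1, each of those boxes contributes at most $2^{-j}v$. So $B$ meets at least $u2^{j-1}$ other boxes. This is at least $u^4$ when $u$ is large in terms of $d$. $\square$

For $0<z\le1$, let $Z(\mathcal C)=\sum_Az^{|A|}$, where $A$ ranges over the pairwise disjoint subfamilies of $\mathcal C$.

**Lemma 13** $\ Z(\mathcal D_n)\le\exp\big((u_0+1)\,2^nz^{3/4}\big)$.

**Proof:** Let $u_1=u_0z^{-1/4}$. Define $\varphi(u)=z$ for $u\le u_1$, and $\varphi(u)=\sqrt z/u^2$ for $u>u_1$. This function is nonincreasing. Put $\Phi(t)=\sum_{j=1}^t\varphi(j2^{-n})$. Then
$$\Phi(t)\le2^n\int_0^\infty\varphi\le(u_0+1)2^nz^{3/4}.$$

We show by induction on $t=|\mathcal C|$ that $Z(\mathcal C)\le e^{\Phi(t)}$. The case $t=0$ is clear. For $t\ge1$, put $u=t2^{-n}$. Choose a box $B\in\mathcal C$ that meets as many other members as possible, say $g$ of them. Separating the subfamilies that omit $B$ from those that contain it gives
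$$Z(\mathcal C)\le e^{\Phi(t-1)}+ze^{\Phi(t-1-g)}\le e^{\Phi(t-1)}\big(1+ze^{-g\varphi(u)}\big).$$

It remains to check that $ze^{-g\varphi(u)}\le\varphi(u)$. This is immediate if $u\le u_1$. If $u>u_1$, Lemma 12 gives $g\ge u^4$, and so
$$ze^{-g\varphi(u)}\le\frac z{u^4\varphi(u)}=\varphi(u).\qquad\square$$

**Lemma 14** *Let $D\ge1$ and $K\ge1$. The logarithm of the number of subsets of $\mathcal D_n$ with at most $K$ members and depth at most $D$ is*
$$O_d\big(K\log(2D)+K\log(1+2^n/K)\big).$$

**Proof:** We may assume that $D$ is an integer. For each $S\subseteq\{1,\dots,d\}$, define a partial order on boxes. We put $B\preceq_SB'$ if the $i$th side of $B$ is contained in that of $B'$ for $i\in S$, and contains it for $i\notin S$.

The boxes of a chain have a common point. In a family of depth at most $D$, chains therefore have at most $D$ members. Color each box of the family by the vector of its heights in the $2^d$ orders. This uses at most $\chi=D^{2^d}$ colors.

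Dyadic intervals that intersect are nested. Hence two distinct boxes that intersect are comparable in some order, and they receive different colors. The family is thus a union of $\chi$ pairwise disjoint families.

For every $0<z\le1$, the number of families in the statement is consequently at most
$$z^{-K}Z(\mathcal D_n)^\chi\le z^{-K}\exp\big((u_0+1)\chi2^nz^{3/4}\big).$$
Choose $z^{3/4}=\min\{1,\ K/(\chi2^n)\}$. $\square$

### 6.2 Describing a mixture

**Proof of Theorem 4:** Put $\eta=\epsilon/12$ and $a=4^dw/\eta$. We simplify $F=\sum_j\pi_jU_{B_j}$ in three steps, and then count the possible results.

*Step 1: Assign a dyadic box to each component.* Discard the components of weight less than $\eta/k$. This costs at most $\eta$ in $L^1$. Since $F\le w$, each remaining box has volume at least $\eta/(kw)$.

Inside each remaining box choose a dyadic box, its *core*, whose sides are between one quarter and one half of the original sides. The component has *level* $n$ if its core has volume $2^{-n}$. Every level that occurs satisfies $2^n\le ak$.

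Write $u_n=k2^{-n}$, so that $u_n\ge1/a$. A component of level $n$ contributes density at least $\eta2^n/(4^dk)$ on its core. The cores of level $n$ therefore have depth at most $au_n$.

*Step 2: Thin out the large boxes.* Call level $n$ *coarse* if $u_n\ge a^4$, and *fine* otherwise. There are $O(\log a)$ fine levels. We leave them unchanged, and let $K_n$ be the number of components at fine level $n$.

Consider a coarse level of total weight $\mu_n>0$. Draw $K_n=\lceil k/\sqrt{u_n}\rceil$ of its boxes independently, with probabilities proportional to their weights. Give each draw weight $\mu_n/K_n$. The result is an unbiased estimate of this level's part of $F$.

Each box $B$ of the level satisfies $\|U_B\|_2^2\le2^n$. The expected squared $L^2$ error is therefore at most
$$\mu_n^22^n/K_n\le\mu_n^2/\sqrt{u_n}\le(\mu_n/a)^2.$$
Fix an outcome whose $L^2$ error, and hence whose $L^1$ error, is at most $\mu_n/a$. Summed over the coarse levels, the error is at most $\eta$.

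Since $k/\sqrt{u_n}\ge1$, we have $K_n\le2k/\sqrt{u_n}$. These numbers sum to at most $k$ over the coarse levels. We now have at most $2k$ boxes, counted with multiplicity. At each level, the set of distinct cores still has depth at most $au_n$.

*Step 3: Round the boxes and weights.* Divide each side of a core into $\lceil d/\eta\rceil$ equal parts, and extend this subdivision to a grid. Round the corresponding box outward to the grid. Each side grows by a factor of at most $1+\eta/d$, so this costs at most $2\eta$ in total. Given its core, a rounded box has $O(d/\eta)^{2d}$ possibilities.

Next, round every weight down to a multiple of $\eta/k$. This costs at most $2\eta$. The resulting function is within $6\eta=\epsilon/2$ of $F$.

*Counting.* Each of the following can be specified with $O_d(k\log a)$ bits.

- The numbers $K_n$. They sum to at most $2k$, over at most $1+\log(ak)$ levels.
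- The multiplicities of the cores, given the sets of distinct cores.
- The rounded boxes, given their cores.
- The rounded weights. In units of $\eta/k$, they are at most $2k$ nonnegative integers with sum at most $k/\eta$.

It remains to specify the set of distinct cores at each nonempty level. We apply Lemma 14 with $D=au_n$.

At a fine level, $D\le a^5$ and $2^n\le ak$. The cost is
$$O_d\big(K_n\log a+K_n\log(1+k/K_n)\big)=O_d(K_n\log a+k).$$
Over the $O(\log a)$ fine levels, this sums to $O_d(k\log a)$.

At a coarse level, $2^n\le K_n$ and $a\le u_n$. The cost is $O_d(k\,u_n^{-1/2}\log u_n)$. The values $u_n$ form a geometric sequence, so these costs sum to $O_d(k)$.

Thus $2^{O_d(k\log a)}$ functions cover $\mathcal M(k,d,w)$ at radius $\epsilon/2$. Replace each of them by one mixture from which it arose. This gives the required set $\mathcal G$, because $\log a=O_d(\log(w/\epsilon))$. $\square$

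## A Proof of Property 2 in Section 2.1

Suppose that $n=ukd$ points are shattered, where $u\ge2$. Boxes have VC dimension $2d$. By Sauer's lemma, a box has at most $(en/2d)^{2d}$ possible traces on these points.

Fix the traces of the $2k$ boxes of $G$ and $G'$. Each point then has a fixed membership vector in $\{0,1\}^{2k}$. The condition $G>G'$ is a homogeneous linear inequality in that vector. Such inequalities have VC dimension at most $2k$, so they select at most $(en/2k)^{2k}$ subsets. Therefore
$$2^n\le(en/2d)^{4kd}\,(en/2k)^{2k}.$$
Taking logarithms and dividing by $kd$ gives
$$u\le4\log(euk/2)+\frac2d\log(eud/2)=O(\log u+\log k).$$
Hence $u=O(\log k)$. $\square$
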